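# Ergodic Control Problems and Quasistationary Distributions on General Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budhiraja, Dupuis, Nyquist and Wu attached two state-constrained ergodic control problems to a uniformly elliptic diffusion in a smooth bounded domain, and showed that the value of each is the principal Dirichlet eigenvalue. We determine the value, in the weak formulation, on an arbitrary domain. The coefficients are locally Lipschitz and may be degenerate, and the running cost is continuous and bounded below. The optimal expected average cost is given by iterated logarithmic moments of the killed semigroup. The optimal pathwise average cost is the generalized principal eigenvalue defined by bounded subsolutions. Even for a uniformly elliptic diffusion in a strip, these two values, the survival exponent and the usual principal eigenvalue can be four different numbers.

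For locally smooth and locally elliptic coefficients, we show that every quasistationary distribution, on any domain, is given by a cost potential of the adjoint problem for a suitable reference density. If also the coefficients are globally Lipschitz and elliptic up to a smooth compact boundary, and exit is certain, then the quasistationary rates are exactly the positive values of the adjoint problems.

## 1 Introduction

Let $X$ be a diffusion killed at the time $\tau$ when it leaves a domain $G\subset\mathbb R^d$. A probability measure $\nu$ on $G$ is a quasistationary distribution (QSD) if, when $X(0)$ has law $\nu$, the law of $X(t)$ given $\tau>t$ is $\nu$ at all times. The exit time is then exponential, and we call its parameter the rate of $\nu$. See [5, 6] for the general theory.

Budhiraja, Dupuis, Nyquist and Wu [4] studied the least average quadratic cost of keeping a diffusion in $G$ forever. They posed one problem for the generator of $X$, and another for its adjoint with respect to a reference density $\varsigma$. For a uniformly elliptic diffusion in a bounded $\mathcal C^{2,\alpha}$ domain, they proved that both values equal the principal eigenvalue $\lambda$, and that the cost potential of the adjoint problem gives the unique QSD. They also expressed the expectation that the many QSDs of an unbounded domain can be told apart by the controls and costs that one allows.

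This paper removes the restriction to bounded domains. We first compute the value with no condition on the domain and no ellipticity, for locally Lipschitz coefficients and a running cost bounded below. It need not be $\lambda$. In an example with smooth bounded coefficients, it differs from all three generalized principal eigenvalues of Berestycki and Rossi [3], and from the upper limit of the finite horizon values. If the upper limit in the cost is moved inside the expectation, the value becomes the eigenvalue $\lambda'$ of [3].

We then confirm the expectation of [4] for locally smooth and locally elliptic coefficients. The reference density, which has no effect on the value in [4], is what selects a QSD. If $\varsigma$ is comparable to the density of a QSD, in a weak moment sense, then the value of the adjoint problem is the rate of that QSD, and the QSD generates an optimal feedback. We obtain a complete correspondence when the hypotheses of [4] are kept but only $\partial G$ is required to be bounded.

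State constraints for nondegenerate diffusions go back to Lasry and Lions [15]. Finite horizon problems with quadratic cost are solved in [7, 12] by the logarithmic transformation of [9], and discounted non-Markovian problems are treated in [17]. For ergodic problems in the whole space, under structural hypotheses, Ichihara [14] gives a necessary and sufficient condition for the value to equal the generalized principal eigenvalue; see also [1]. We know of no earlier formula for the value on a general domain. The closest work on the eigenvalues is by Maillard and Tough [20]. They extend $\lambda'$ to positive semigroups and show that it governs global survival of branching processes, and we use their definition.

Section 2 gives the assumptions and results. Theorem 2.5 computes the values, Theorem 2.6 is the example, and Theorems 2.8 and 2.9 concern QSDs. Section 3 contains the proofs.

### 1.1 Notation

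A domain is a nonempty open connected set. We fix smooth bounded domains $G_n$ with $\bar G_n\subset G_{n+1}$ and $\bigcup_nG_n=G$, and put $U_R=\{x:\|x\|<R\}$. The gradient and Hessian are $D$ and $D^2$, and $\alpha\in(0,1)$ is a fixed Hölder exponent. The letter $K$ denotes a finite constant that may change from line to line. We use $\log0=-\infty$, $e^{-\infty}=0$ and $\inf\emptyset=\infty$.

## 2 Assumptions and Main Results

Let $B$ be an $m$-dimensional Brownian motion, and consider in a domain $G$ the equation
$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dB(t).\tag{2.1}$$
Put $a=\sigma\sigma^T$ and $\mathcal Lf=b\cdot Df+\frac12\mathrm{tr}[aD^2f]$. To treat both problems of [4] at once, we allow a running cost $q$. The first assumption is always in force.

**Assumption 2.1.** The maps $b$ and $\sigma$ are locally Lipschitz on $G$. The function $q:G\to\mathbb R$ is continuous and bounded below.

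**Assumption 2.2.** We have $\sigma\in\mathcal C^{2,\alpha}_{\rm loc}(G)$, $b\in\mathcal C^{1,\alpha}_{\rm loc}(G)$ and $q\in\mathcal C^{\alpha}_{\rm loc}(G)$, and $a(x)$ is positive definite at each $x\in G$.

**Assumption 2.3.** The maps $b$ and $\sigma$ are Lipschitz on $\mathbb R^d$, and Assumption 2.2 holds on a neighborhood of $\bar G$. The domain $G$ is of class $\mathcal C^{2,\alpha}$, and $\partial G$ is nonempty and compact.

Let $\tau_n$ be the exit time from $G_n$. Equation (2.1) has a unique strong solution up to $\tau=\lim_n\tau_n$. For Borel $f\ge0$ put
$$A(t)=\int_0^tq(X(s))\,ds,\qquad S_tf(x)=E_x\big[e^{-A(t)}f(X(t));\,t<\tau\big].$$
We use three exponents of this semigroup. The first two are
$$\bar\theta(y)=\limsup_{t\to\infty}-\frac1t\log S_t1(y),$$
$$\lambda'(y)=\inf\big\{\gamma:\text{ some Borel }\phi:G\to[0,1]\text{ has }\phi(y)>0\text{ and }\phi\le e^{\gamma t}S_t\phi\text{ for all }t\ge0\big\}.$$
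The third is defined under Assumption 2.2. It is the decreasing limit $\lambda=\lim_n\lambda(G_n)$ of the principal Dirichlet eigenvalues of $-\mathcal L+q$ on $G_n$.

When $q=0$, a probability measure $\nu$ is a QSD with rate $\theta\ge0$ exactly when $\nu S_t=e^{-\theta t}\nu$ for all $t$ (see [6]).

### 2.1 Two Ergodic Control Problems

An *admissible control* for $y\in G$ consists of a filtered probability space with a Brownian motion $B$, a progressively measurable $u$ with locally square integrable paths, and a continuous adapted process $Y$ that stays in $G$ at all times and solves
$$dY=b(Y)\,dt+\sigma(Y)(u\,dt+dB),\qquad Y(0)=y.\tag{2.2}$$
With $C(T)=\int_0^T[\frac12\|u(t)\|^2+q(Y(t))]\,dt$, its two costs are
$$J(y,u)=\limsup_{T\to\infty}\frac{EC(T)}T,\qquad \hat J(y,u)=E\Big[\limsup_{T\to\infty}\frac{C(T)}T\Big].$$
Their infima over admissible controls are $J(y)$ and $\hat J(y)$. The criterion of [4] is $J$.

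The Hamilton–Jacobi–Bellman (HJB) operator is
$$\mathcal H\Gamma=\mathcal L\Gamma+q+\min_u\Big[\sigma u\cdot D\Gamma+\tfrac12\|u\|^2\Big]=-e^{\Gamma}(\mathcal L-q)e^{-\Gamma}.\tag{2.3}$$
On a general domain, the following condition takes the place of divergence at the boundary.

**Definition 2.4.** A function $\Gamma\in\mathcal C^2(G)$ is *confining* if the solution of (2.2) with the feedback $u=-\sigma^TD\Gamma(Y)$ stays in $G$ at all times almost surely, for every starting point.

A *schedule* is a finite sequence $w_1\ge\dots\ge w_n>0$ with sum one. Given a schedule, define
$$v_{n+1}=0,\qquad v_j=-w_j\log S_1\big(e^{-v_{j+1}/w_j}\big),\qquad V_w=v_1,\tag{2.4}$$
and let
$$\Lambda(y)=\lim_{\varepsilon\downarrow0}\ \sup\{V_w(y):w_1\le\varepsilon\}.\tag{2.5}$$

**Theorem 2.5.** *Under Assumption 2.1 the following hold for every $y\in G$, with the value $+\infty$ allowed.*

1. *$J(y)=\Lambda(y)$.*
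2. *$\hat J(y)=\lambda'(y)$. Moreover, every admissible control satisfies $\limsup_TC(T)/T\ge\lambda'(y)$ almost surely.*
3. *$\bar\theta(y)\le J(y)\le\hat J(y)$.*

*If Assumption 2.2 is also satisfied, then the following hold.*

4. *The numbers $\bar\theta$, $J$ and $\hat J$ do not depend on $y$. Some admissible control has both costs at most $\lambda$.*
5. *$\hat J$ is the infimum of the $\gamma$ for which $\mathcal H\Gamma\le\gamma$ has a confining solution that is bounded below. Both costs of the feedback of such a solution are at most $\gamma$.*

**Theorem 2.6.** *Let $G=\mathbb R\times(0,\pi)$ and $q=0$. There are smooth coefficients, bounded together with all derivatives and with $a$ uniformly positive definite, such that*
$$\bar\theta\le\tfrac94<J\le\tfrac52<\hat J\le3<\lambda .$$

**Remark 2.7.**

1. The third eigenvalue $\lambda''$ of [3], in its semigroup form and with our signs, equals $\liminf_t-t^{-1}\log S_t1(y)$ by [20, Theorem 3.3]. Thus in Theorem 2.6 the value $J$ is none of $\lambda,\lambda',\lambda''$. Constant schedules give only $\bar\theta$, so they do not suffice in (2.5). An example separating $\lambda'$ from the decay rates of the semigroup is given in [20, Section 5.1].
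2. The proof of part 2 adapts the flow and cutset duality behind Lyons' branching number [19]. Long-run values with general time weights have been studied in dynamic programming, for instance by Renault [23].
3. In [4] the probability space is fixed, whereas here it is part of the control. Our lower bounds hold on every space, and feedback controls exist on every space. Under Assumption 2.2, part 5 therefore shows that the two formulations give the same $\hat J$, and the same $J$ whenever $J=\hat J$. Theorem 2.6 holds in both.

We turn to the adjoint problem. Let $q=0$, suppose Assumption 2.2, and let $\mathcal L^*$ be the formal adjoint of $\mathcal L$. The semigroup has a kernel $p_t(x,z)$. We write $S_t^*g(z)=\int_Gg(x)p_t(x,z)\,dx$ and $S_0^*g=g$.

A *reference density* is a positive $\varsigma\in\mathcal C^{2,\alpha}_{\rm loc}(G)$ for which $\tilde c=-\mathcal L^*\varsigma/\varsigma$ is bounded below. As in [4],
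$$\varsigma^{-1}\mathcal L^*(\varsigma f)=\tilde\beta\cdot Df+\tfrac12\mathrm{tr}[aD^2f]-\tilde cf,\qquad \tilde\beta_i=-b_i+\sum_j(a_{ij})_{x_j}+(aD\log\varsigma)_i.$$
The *adjoint problem* is the problem above with $(b,\sigma,q)$ replaced by $(\tilde\beta,\sigma,\tilde c)$. These data satisfy Assumptions 2.1 and 2.2, so Theorem 2.5 gives its values, which we denote by $J^*$ and $\hat J^*$. Its HJB operator is denoted by $\mathcal H^*$. In the next two theorems, "confining" and "feedback" refer to this problem.

We say that $\varsigma$ is *matched* to a QSD $\varphi\,dx$ if $\varphi\le K\varsigma$ and $S_s^*\varsigma\le K\varphi$ for some $K$ and some $s\ge0$. The density $\varphi$ itself is always such a reference density. Part 2 below shows that much coarser agreement already selects the QSD.

**Theorem 2.8.** *Suppose $q=0$ and Assumption 2.2, and let $\varsigma$ be a reference density.*

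1. *A probability measure $\nu$ is a QSD with rate $\theta$ if and only if $\nu(dx)=\varsigma e^{-\Phi}dx$ for a confining solution of $\mathcal H^*\Phi=\theta$. In that case $\theta\le\bar\theta\le J$.*

*Fix such a QSD, put $\varphi=\varsigma e^{-\Phi}$, and let $Z$ be the process controlled by the feedback of $\Phi$.*

2. *Let $p,r\in[1,\infty)$. If $S_s^*\varsigma/\varphi\in L^p(\nu)$ for some $s\ge0$, then $J^*\ge(1-1/p)\theta$. If $\varphi/\varsigma\in L^r(\nu)$, then both costs of the feedback are at most $(1+1/r)\theta$. If these conditions hold for all $p$ and $r$, in particular if $\varsigma$ is matched to $\nu$, then $J^*=\hat J^*=\theta$ and the feedback is optimal for both criteria.*
3. *Let $\varsigma$ be matched to $\nu$. Then $\theta$ is the least $\gamma$ for which $\mathcal H^*\Gamma=\gamma$ has a confining solution that is bounded below. For $\gamma=\theta$, this solution is unique up to an additive constant if and only if $\nu$ is an extreme point of the set of QSDs with rate $\theta$.*
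4. *The invariant probability measures of $Z$ are the measures $\varphi\psi\,dx$ with $\psi\ge0$, $\int\psi\,d\nu=1$ and $S_t\psi=e^{-\theta t}\psi$ a.e. for every $t$. There is at most one, and there is none if $\theta<\lambda$.*

Let $\mathcal C^*$ be the class of reference densities that extend to positive functions in $\mathcal C^{2,\alpha}_{\rm loc}(\mathbb R^d)$. For these we consider the equation of [4], with no condition at infinity:
$$\mathcal H^*\Gamma=\gamma\ \text{ in }G,\qquad \Gamma(x)\to\infty\ \text{ as }x\to\partial G,\qquad (\Gamma,\gamma)\in\mathcal C^2(G)\times(0,\infty).\tag{2.6}$$

**Theorem 2.9.** *Suppose $q=0$ and Assumption 2.3.*

1. *If $P_y(\tau=\infty)>0$ for some $y$, then $J=\hat J=0$ and there is no QSD.*

*Otherwise the following hold.*

2. *Let $\varsigma\in\mathcal C^*$. For every solution of (2.6), the function $\varsigma e^{-\Gamma}$ is integrable, and after normalization it is the density of a QSD with rate $\gamma$. This is a bijection between the solutions, modulo additive constants, and the QSDs.*
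3. *If $G$ is unbounded, the set of rates of QSDs is $(0,\lambda]$. If $G$ is bounded, there is one QSD, and its rate is $\lambda$.*
4. *$\bar\theta=J=\hat J=\lambda$, and the infima are attained. Thus a QSD exists if and only if $J>0$, and $J$ is then the largest rate.*
5. *A function $\varsigma\in\mathcal C^*$ is matched to a QSD $\varphi\,dx$ whenever $\log(\varsigma/\varphi)$ is bounded on $G\setminus U_R$ for some $R$. Every QSD has such a $\varsigma$. The rates of the QSDs are exactly the positive values taken by $J^*$ as $\varsigma$ ranges over $\mathcal C^*$.*

**Remark 2.10.**

1. For bounded $G$ the condition in part 5 is vacuous. This recovers the fact, proved in [4], that every $\varsigma$ gives the value $\lambda$.
2. An interval of rates is classical in dimension one [6]. For Markov chains, see [2, 8] for existence of QSDs and [21] for their relation to eigenmeasures. The existence of positive Dirichlet eigenfunctions for every $\gamma\le\lambda$ in unbounded smooth domains is in [3]. We include the short argument needed here. We do not determine the set of rates when $\partial G$ is unbounded.
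3. Let $G=(0,\infty)$ and $dX=-X\,dt+dB$. For $\theta\in(0,1)$, the QSD density $\varphi_\theta$ is comparable to $x$ near zero and to $x^{-1-\theta}$ near infinity [18]. Hence $\varsigma=(1+x^2)^{-(1+\theta)/2}$ selects it.

   This example also shows that the factors in Theorem 2.8(2) are optimal. Take $\nu=\varphi_\theta\,dx$ and $\varsigma=\varphi_{\theta'}$, so that $J^*=\theta'$. With $s=0$, the two integrability conditions read $\theta'>(1-1/p)\theta$ and $\theta'<(1+1/r)\theta$.

## 3 Proofs

Adding a constant to $q$ adds the same constant to $\bar\theta,\Lambda,\lambda',\lambda$, to both costs, and to $\mathcal H\Gamma$. In Sections 3.1 and 3.2 we therefore assume $q\ge0$.

### 3.1 A technical lemma

For an admissible control write $I(t)=\int_0^tu\cdot dB$. Realize $X$, started at $y$, as the strong solution on Wiener space driven by the coordinate process $W$. A *survival martingale* is a nonnegative martingale $(M_k)$ on this space, in integer time, with $M_0=1$ and $M_k=0$ on $\{\tau\le k\}$. Put
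$$F_k(M)=E\big[M_k(\log M_k+A(k))\big]\in[0,\infty],$$
where the integrand is zero if $M_k=0$. Part (c) below is Föllmer's drift construction [10].

**Lemma 3.1.**

(a) *For an admissible control, $s\le t$ and Borel $f\ge0$,*
$$E\big[e^{-C(t)-I(t)}f(Y(t))\mid\mathcal F_s\big]\le e^{-C(s)-I(s)}S_{t-s}f(Y(s)).$$

(b) *For an admissible control, $\limsup_tC(t)/t=\limsup_t(C(t)+I(t))/t$ almost surely. Both sides may be computed along the integers.*

(c) *Let $(M_k)_{k\ge0}$ be a survival martingale, and let $Q$ be the probability measure with $dQ=M_k\,dP$ on $\mathcal F_k$. Under $Q$, $X$ is the state process of an admissible control with*
$$C(k)+I(k)=\log M_k+A(k),\qquad E^QC(k)\le F_k(M).$$
*In particular, if $\log M_k+A(k)\le\gamma k+o(k)$ on $\{M_k>0\}$, with a deterministic error, then both costs are at most $\gamma$.*

*Proof.* (a) Let $\rho_n$ be the first time $r\ge s$ at which $Y(r)\notin G_n$ or $\int_s^r\|u\|^2\ge n$. Change measure with the density
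$$\exp\Big(-\int_s^{t\wedge\rho_n}u\cdot dB-\frac12\int_s^{t\wedge\rho_n}\|u\|^2dr\Big).$$
By Girsanov's theorem and pathwise uniqueness, $Y$ agrees on $[s,t\wedge\rho_n]$ with a solution of (2.1), under the new measure, started from $Y(s)$. This gives the inequality with the factor $1_{\{\rho_n>t\}}$ inserted on the left. Admissibility gives $\rho_n\uparrow\infty$, and monotone convergence applies.

(b) For $\eta>0$, the processes $\exp(\pm\eta I(t)-\frac{\eta^2}2\int_0^t\|u\|^2)$ are nonnegative supermartingales, so their paths are bounded. Hence $\sup_t(|I(t)|-\eta C(t))<\infty$ almost surely. Let $\eta\downarrow0$, and recall that $C$ is nondecreasing.

(c) The measures $M_k\,dP$ are consistent, so they extend to a measure $Q$ on path space that is absolutely continuous on each finite horizon. Interpolate $M$ to a continuous martingale and write $dM=\xi\cdot dW$. Under $Q$ we have $M>0$ and $\tau=\infty$.

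With $u=\xi/M$, Girsanov's theorem shows that $B=W-\int u\,dt$ is a $Q$-Brownian motion. Thus $X$ solves (2.2), and $\log M_t=I(t)+\frac12\int_0^t\|u\|^2$. If $\rho_n$ is the time at which $\int\|u\|^2$ reaches $n$, Jensen's inequality gives
$$E^Q\,\frac12\int_0^{k\wedge\rho_n}\|u\|^2dt=E[M_{k\wedge\rho_n}\log M_{k\wedge\rho_n}]\le E[M_k\log M_k].$$
Let $n\to\infty$. The last assertion follows from this bound and (b). ∎

We use two kinds of survival martingales. First, let $f_j:G\to[0,1]$ be Borel, with $S_1f_1(y)>0$ and $S_1f_{j+1}>0$ on $\{f_j>0\}$. By the Markov property,
$$M_k=1_{\{k<\tau\}}e^{-A(k)}\prod_{j=1}^k\frac{f_j(X(j))}{S_1f_j(X(j-1))}\tag{3.1}$$
is a survival martingale. The product is understood to stay zero once a factor vanishes.

Second, let $\Gamma\in\mathcal C^2(G)$, and for $t<\tau$ put
$$N(t)=\exp\Big(\Gamma(y)-\Gamma(X(t))+\int_0^t\mathcal H\Gamma(X(s))\,ds-A(t)\Big).\tag{3.2}$$
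By (2.3) and Itô's formula, $N$ is the stochastic exponential of $-\int\sigma^TD\Gamma(X)\cdot dW$. So $N(t\wedge\tau_n)$ is the Girsanov density of the feedback process stopped on leaving $G_n$. It follows that $\Gamma$ is confining if and only if, for all $t$ and $y$,
$$E_y[N(\tau_n);\tau_n\le t]\to0,\quad\text{or equivalently}\quad E_y[N(t);t<\tau]=1.\tag{3.3}$$
In that case $N(k)1_{\{k<\tau\}}$ is a survival martingale whose control is the feedback. In particular,
$$\text{a solution of }\mathcal H\Gamma=\gamma\text{ is confining}\iff S_te^{-\Gamma}=e^{-\gamma t}e^{-\Gamma}\text{ for all }t.\tag{3.4}$$

Under Assumption 2.2 we also use the following standard facts [11, 16, 22].

**(F1)** The kernel $p_t$ is positive and continuous, and is the increasing limit of the Dirichlet kernels of the $G_n$. For bounded $f$ and $t>0$, $S_tf$ is a classical solution of $\partial_tv=(\mathcal L-q)v$. When $q=0$, the semigroup of the adjoint problem is $\tilde S_tf=\varsigma^{-1}S_t^*(\varsigma f)$, and that problem has the same $\lambda$.

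**(F2)** For $x,x'$ in a compact subset of $G$, $t\ge1$ and $f\ge0$, the parabolic Harnack inequality gives $S_tf(x)\le KS_{t+1}f(x')$, with $K$ independent of $t$ and $f$. When $q=0$, the same holds for $S^*$, and integration in $x'$ gives
$$S_t^*g(z)\le K\int_Gg\,dx,\qquad t\ge1,\ g\ge0,\tag{3.5}$$
locally uniformly in $z$. By interior estimates, for integrable $g\geq 0$ and $t>1$, $S_t^*g$ lies in $\mathcal C^{2,\alpha}_{\rm loc}$ and solves $\partial_tv=\mathcal L^*v$.

**(F3)** Let $q=0$. A positive solution of $\mathcal L^*h=-\gamma h$ satisfies $S_t^*h\le e^{-\gamma t}h$, by the maximum principle on each $G_n$. Such a solution exists for $\gamma=\lambda$, as a limit of normalized principal eigenfunctions of the $G_n$.

### 3.2 Proof of Theorem 2.5

**Part 1, lower bound.** Suppose $J(y,u)<\gamma$. Then $EC(k)\le\gamma k+K$ for all $k$, and $I$ is a martingale. Fix a schedule. Lemma 3.1(a) with $f=e^{-v_{j+1}/w_j}$, followed by Jensen's inequality, gives
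$$Ev_j(Y(j-1))\le w_jE[C(j)-C(j-1)]+Ev_{j+1}(Y(j)).$$
Iterating, with $w_{n+1}=0$, we obtain
$$V_w(y)\le\sum_{j=1}^n(w_j-w_{j+1})EC(j)\le\gamma+Kw_1.$$
Hence $\Lambda(y)\le J(y)$.

**Part 1, upper bound.** We first show that if $V_w(y)<\infty$, then some survival martingale $(M_k)_{k\le n}$ with finite $F_k$ satisfies
$$\sum_{j=1}^nw_j\big(F_j(M)-F_{j-1}(M)\big)=V_w(y).\tag{3.6}$$
Take $f_j=e^{-v_{j+1}/w_j}$ in (3.1). This is allowed because $S_1f_j=e^{-v_j/w_j}$. Under $Q=M_nP$, the $j$-th increment $\ell_j$ of $\log M_k+A(k)$ satisfies
$$w_j\ell_j=v_j(X(j-1))-v_{j+1}(X(j)).$$
Also $E^Q\ell_j^-\le E^Q[M_{j-1}/M_j]\le1$. Since the $v_j$ are nonnegative, induction from $v_1(y)<\infty$ shows that all terms are integrable. Summing gives (3.6).

Let $\Lambda_0(y)\le\Lambda(y)$ be defined by (2.5) using only schedules with $w_1=w_2$. Suppose $\Lambda_0(y)<\gamma'<\gamma$. Choose $n_0\ge2$ so that $V_w(y)\le\gamma'$ for all such schedules with $w_1\le1/n_0$. We claim that for every $n\ge n_0$ some survival martingale $M^n$ of length $n$ satisfies
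$$F_k(M^n)\le\gamma k,\qquad n_0\le k\le n.\tag{3.7}$$

Let $\mathcal M$ be the set of survival martingales of length $n$ with all $F_k$ finite. It is nonempty by (3.6) for the constant schedule. The $F_k$ are convex, so
$$\big\{(x_k)_{n_0\le k\le n}:\text{ some }M\in\mathcal M\text{ has }F_k(M)/k\le x_k\text{ for all these }k\big\}$$
is convex. If the claim fails, this set misses the open orthant $\{x_k<\gamma\text{ for all }k\}$. Separation gives a probability vector $\pi$ with $\sum_k\pi_kF_k(M)/k\ge\gamma$ on $\mathcal M$. Since $F_k\ge0$, we can mix $\pi$ with a small mass at $n$ to arrange that $\pi_n>0$ and
$$\sum_{k=n_0}^n\pi_kF_k(M)/k>\gamma'\qquad\text{for all }M\in\mathcal M.$$
Put $w_j=\sum_{k\ge j\vee n_0}\pi_k/k$ for $j\le n$. This is a schedule with $w_1=w_2\le1/n_0$, and the sum above is the left side of (3.6). Thus $V_w(y)>\gamma'$, a contradiction. This proves (3.7).

For fixed $k\ge n_0$, (3.7) bounds $E[M_k^n\log M_k^n]$, so the family $(M_k^n)_{n\ge k}$ is uniformly integrable. By the Dunford–Pettis theorem and a diagonal argument, along a subsequence $M_k^n\to M_k$ weakly in $L^1$ for every $k$. Weak limits preserve the defining properties of a survival martingale.

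Each $F_k$ is convex and, by Fatou's lemma, lower semicontinuous in $L^1$. It is therefore weakly lower semicontinuous, and $F_k(M)\le\gamma k$ for all $k\ge n_0$. Lemma 3.1(c) gives $J(y)\le\gamma$. Consequently
$$J(y)=\Lambda(y)=\Lambda_0(y).\tag{3.8}$$

**Part 2.** Let $\phi$ and $\gamma$ be as in the definition of $\lambda'(y)$, and take $f_j=\phi$ in (3.1). Since $S_1\phi\ge e^{-\gamma}\phi$, telescoping gives
$$\log M_k+A(k)\le\gamma k-\log\phi(y).$$
By Lemma 3.1(c),
$$J(y)\le\lambda'(y),\qquad\hat J(y)\le\lambda'(y).\tag{3.9}$$

Conversely, suppose that an admissible control has $\limsup_tC(t)/t<\gamma$ with positive probability. Put
$$\Xi(t)=e^{\gamma t-C(t)-I(t)},\qquad \Xi_*=\inf_{t\ge0}\Xi(t).$$
By Lemma 3.1(b), $\Xi(t)\to\infty$ on that event, so $E\Xi_*>0$. Define $\phi_0=1$ and $\phi_{k+1}=\min(1,e^\gamma S_1\phi_k)$. We claim that
$$\Xi(s)\phi_k(Y(s))\ge E[\Xi_*\mid\mathcal F_s]\qquad\text{for all }s\ge0.$$
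This is clear for $k=0$. If it holds for $k$, then Lemma 3.1(a) gives
$$\Xi(s)e^\gamma S_1\phi_k(Y(s))\ge E[\Xi(s+1)\phi_k(Y(s+1))\mid\mathcal F_s]\ge E[\Xi_*\mid\mathcal F_s].$$
Together with the case $k=0$, this proves it for $k+1$.

The $\phi_k$ decrease to a function $\phi_\infty$ with $\phi_\infty\le e^\gamma S_1\phi_\infty$. The claim and Lemma 3.1(a) give $e^{\gamma s}S_s\phi_\infty(y)\ge E\Xi_*$ for every $s$. So the bounded function $\phi=\int_0^1e^{\gamma s}S_s\phi_\infty\,ds$ is positive at $y$, and
$$e^{\gamma t}S_t\phi-\phi=\int_0^te^{\gamma s}S_s(e^\gamma S_1\phi_\infty-\phi_\infty)\,ds\ge0.$$
After rescaling $\phi$, we get $\lambda'(y)\le\gamma$. This is the almost sure lower bound, and with (3.9) it proves part 2.

**Part 3.** The constant schedule of length $n$ has $V_w=-n^{-1}\log S_n1$. Since $S_t1$ is nonincreasing in $t$, we get $\bar\theta\le\Lambda=J$. The inequality $J\le\hat J$ follows from (3.9) and part 2.

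**Part 4.** By (F2), $\bar\theta$ is constant. If $\phi$ is admissible in the definition of $\lambda'(y)$, then so is $S_1\phi$, with the same $\gamma$. By (F1) this function is positive everywhere, so $\lambda'$ is constant.

Next let $w_1=w_2$, and put $\tilde w=(w_2,\dots,w_n)/(1-w_1)$ and $f=e^{-v_3/w_2}$. Then
$$V_w=-w_1\log S_2f,\qquad(1-w_1)V_{\tilde w}=-w_1\log S_1f.$$
By (F2), $V_w(y')\le V_{\tilde w}(y)+w_1\log K$. Now (3.8) gives $J(y')\le J(y)$ for all $y,y'$.

Let $\psi_n$ be the principal eigenfunction of $G_n$, with maximum one and extended by zero. Then $S_1\psi_n\ge e^{-\lambda(G_n)}\psi_n$. Take $f_j=\psi_{n(j)}$ in (3.1), where $y\in G_{n(1)}$ and $n(j)$ increases to infinity in steps of zero or one. The product telescopes except when the index changes, and so
$$\log M_k+A(k)\le\sum_{j\le k}\lambda(G_{n(j)})-\log\psi_{n(1)}(y)+\sum_{n<n(k)}\sup_{G_n}(-\log\psi_{n+1}).$$
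Each supremum is finite. If $n(j)$ grows slowly enough, the right side is $\lambda k+o(k)$, and Lemma 3.1(c) applies.

**Part 5.** Let $\Gamma$ be confining and bounded below, with $\mathcal H\Gamma\le\gamma$. Then (3.2) gives $\log N(k)+A(k)\le\gamma k+K$. So both costs of the feedback are at most $\gamma$.

Conversely, take $\phi$ and $\gamma$ as in the definition of $\lambda'$, and note that $\gamma\ge0$. Put $\Gamma=-\log S_1\phi$, which is nonnegative and $\mathcal C^2$ by (F1). The map $t\mapsto e^{\gamma t}S_t\phi$ is nondecreasing, and differentiation at $t=1$ gives $\mathcal H\Gamma\le\gamma$. Since $e^{-\Gamma(x)}\le P_x(\tau>1)$, the strong Markov property gives
$$E_y[N(\tau_n);\tau_n\le t]\le e^{\Gamma(y)+\gamma t}P_y(\tau_n\le t,\ \tau>\tau_n+1).$$
The right side tends to zero because $\tau_n\uparrow\tau$. By (3.3), $\Gamma$ is confining. ∎

### 3.3 Proof of Theorem 2.6

The process will travel to one of the two ends of the strip, and the two ends will be expensive at different times. The survival probability is governed by the cheaper end at each time. A single path must pay for the end that it chooses, while an expectation can average the two.

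Let $g_+(s)=2+\cos^4s$ and $g_-(s)=2+\sin^4s$. Since $|g_\pm'|<1.3$, there is a smooth $\kappa:\mathbb R\to[\frac12,5]$ with
$$\kappa(\pm x)=(g_\pm+g_\pm')(\log x),\qquad x\ge1.$$
With $\delta=10^{-3}$, take
$$b=(\tanh(x_1/\delta^2),0),\qquad\sigma=\mathrm{diag}\big(\delta,\sqrt{2\kappa(x_1)}\big),\qquad y=(0,\pi/2).$$
The positive function $h=1/\cosh(x_1/\delta^2)$ satisfies $\mathcal Lh=-h/(2\delta^2)$. Hence $\lambda\ge1/(2\delta^2)>3$.

**Estimates for an arbitrary control.** Put $\omega(x)=\cosh^2(x/\delta^2)$. For bounded continuous $f$ on $\mathbb R$, let
$$\chi_f(x)=\frac2{\delta^2}\int_0^x\frac1{\omega(r)}\int_0^rf(s)\omega(s)\,ds\,dr.$$
As a function of $x_1$, it satisfies $\mathcal L\chi_f=f$ and $|\chi_f'|\le2\|f\|_\infty$. We have $\chi_1(x)=x\tanh(x/\delta^2)=|x|+O(1)$. Since $\kappa'$ vanishes at infinity, so does $\chi_\kappa'(x)-\mathrm{sgn}(x)\kappa(x)$. Thus
$$\chi_\kappa(\pm t)=tg_\pm(\log t)+o(t).$$

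Below, $\epsilon(t)$ denotes a nonnegative nondecreasing process with $\epsilon(t)/t\to0$ almost surely and in $L^1$. It absorbs deterministic $o(t)$ terms and stochastic integrals with bounded integrands. Let $\xi(t)\in\{+,-\}$ be the sign of $Y_1(t)$. Itô's formula for $\chi_1$ and $\chi_\kappa$, together with $|\chi_\kappa'|\le10$, gives
$$\big||Y_1(t)|-t\big|\le2\delta\int_0^t|u_1|\,ds+\epsilon(t),\tag{3.10}$$
$$\Big|\int_0^t\kappa(Y_1)\,ds-tg_{\xi(t)}(\log t)\Big|\le30\delta\int_0^t|u_1|\,ds+\epsilon(t).\tag{3.11}$$

The function $\Gamma(x_2)=-\log\cos(\sqrt{1-\delta}\,(x_2-\pi/2))$ is smooth on $[0,\pi]$, and $\Gamma''-(\Gamma')^2=1-\delta$. Therefore
$$\kappa\Gamma''+\sqrt{2\kappa}\,\Gamma'u_2+\tfrac12u_2^2\ge(1-\delta)\kappa.$$
Itô's formula gives $C(t)\ge\int_0^t\kappa(Y_1)\,ds-5\delta t-\epsilon(t)$. Using (3.11) and $\int_0^t|u_1|\,ds\le t+C(t)$, we obtain
$$(1+30\delta)C(t)\ge t\big[g_{\xi(t)}(\log t)-35\delta\big]-\epsilon(t).\tag{3.12}$$

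**Lower bounds.** On the event $\limsup_tC(t)/t\le3$, (3.10) gives $\liminf_t|Y_1(t)|/t\ge1-8\delta$. So $\xi$ is eventually constant there, and (3.12) yields
$$\hat J\ge\frac{3-35\delta}{1+30\delta}>\frac52.$$

Now suppose $J(y,u)\le3$. Let $t=e^{n\pi}$ and $t'=e^{\pi/2}t\le5t$. If $\xi(t)\ne\xi(t')$, then $Y_1$ vanishes somewhere in $[t,t']$, and (3.10) gives
$$t\le2\delta(t'+C(t'))+\epsilon(t').$$
By Markov's inequality, this has probability at most $40\delta+o(1)$. The sum $g_{\xi(t)}(\log t)+g_{\xi(t')}(\log t')$ equals $5$ when the signs agree, and is always at least $4$. Applying (3.12) at $t$ and $t'$ and taking expectations gives
$$J\ge\frac{5-110\delta}{2(1+30\delta)}>\frac94.$$

**Upper bounds.** For $\Gamma=-\log\sin x_2$, (3.2) becomes
$$N(t)=\sin(X_2(t))\exp\int_0^t\kappa(X_1)\,ds.$$
By (3.3) and bounded convergence, $\Gamma$ is confining. Its feedback has $u_1=0$, so each value of $\xi(t)$ has probability $\frac12$. By (3.11),
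$$\Big|\int_0^t\kappa(Y_1)\,ds-tg_{\xi(t)}(\log t)\Big|\le\epsilon(t).$$
Since $\log N(t)\le\int_0^t\kappa\,ds$, Lemma 3.1 gives
$$J\le\tfrac12\max(g_++g_-)=\tfrac52,\qquad\hat J\le3.$$
Finally, with $Q$ the law of the feedback process,
$$P_y(\tau>t)\ge E_y[\sin X_2(t);t<\tau]=E^Qe^{-\int_0^t\kappa\,ds}\ge\tfrac14\exp\Big(-t\min_\pm g_\pm(\log t)-o(t)\Big).$$
As $\min(g_+,g_-)\le\frac94$, we get $\bar\theta\le\frac94$. ∎

### 3.4 Proof of Theorem 2.8

**Part 1.** By (2.3), the equation $\mathcal H^*\Phi=\theta$ is equivalent to $\mathcal L^*\varphi=-\theta\varphi$ for $\varphi=\varsigma e^{-\Phi}$. By (3.4) and (F1), a solution is confining exactly when
$$S_t^*\varphi=e^{-\theta t}\varphi\qquad\text{for all }t.\tag{3.13}$$
This proves sufficiency.

Conversely, a QSD has a density $\varphi_0$, by (F1). Its version $\varphi=e^{2\theta}S_2^*\varphi_0$ is positive and satisfies (3.13) everywhere. By (F2), it lies in $\mathcal C^{2,\alpha}_{\rm loc}$ and solves $\mathcal L^*\varphi=-\theta\varphi$.

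Integrating $S_t1(y)\le KS_{t+1}1(x')$ against $\nu$ over a small ball gives $S_t1(y)\le Ke^{-\theta t}$. Hence $\theta\le\bar\theta$.

For later use, (3.2) and (F1) give the transition law of $Z$:
$$E_zf(Z(t))=e^{\theta t}S_t^*(f\varphi)(z)/\varphi(z).\tag{3.14}$$

**Part 2.** Put $f=S_s^*\varsigma/\varphi$. For $t\ge1$, Hölder's inequality, (3.5) and (3.13) give
$$\varsigma(z)\tilde S_{t+s}1(z)=S_t^*(f\varphi)(z)\le\big[S_t^*(f^p\varphi)(z)\big]^{1/p}\big[S_t^*\varphi(z)\big]^{1-1/p}\le Ke^{-(1-1/p)\theta t}.$$
Theorem 2.5(3), applied to the adjoint problem, gives the lower bound.

For the feedback, (3.2) reads
$$\log N(k)+A(k)=\theta k+\Phi(z)-\Phi(Z(k)),$$
where $A$ is now the integral of $\tilde c$. Since $e^{-\Phi}=\varphi/\varsigma\in L^r(\nu)$, (3.14) and (3.5) give $E_ze^{-r\Phi(Z(k))}\le Ke^{\theta k}$. By Jensen's inequality, $-E_z\Phi(Z(k))\le\theta k/r+K$. By Markov's inequality and the Borel–Cantelli lemma, $\limsup_k-\Phi(Z(k))/k\le\theta/r$ almost surely. Lemma 3.1 now bounds both costs by $(1+1/r)\theta$. Letting $p,r\to\infty$ gives the last assertion.

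**Part 3.** The function $\Phi$ is bounded below because $\varphi\le K\varsigma$. Let $\Gamma$ be any confining solution that is bounded below, with constant $\gamma$. Then $\varphi_1=\varsigma e^{-\Gamma}\le K\varsigma$, and
$$\varphi_1=e^{\gamma s}S_s^*\varphi_1\le KS_s^*\varsigma\le K\varphi.$$
Applying $S_t^*$ gives $e^{-\gamma t}\varphi_1\le Ke^{-\theta t}\varphi$ for all $t$, so $\gamma\ge\theta$.

Let $\gamma=\theta$, and normalize $\varphi_1$ to have integral one. For small $\varepsilon>0$, both $\varphi_1$ and $(\varphi-\varepsilon\varphi_1)/(1-\varepsilon)$ are densities of QSDs with rate $\theta$. If $\nu$ is extreme, it follows that $\varphi_1=\varphi$. If $\nu$ is not extreme, there is a different QSD with rate $\theta$ and density $\varphi_1\le2\varphi$. By part 1, $\log(\varsigma/\varphi_1)$ is then a second confining solution that is bounded below.

**Part 4.** By (3.14), $Z$ has a positive transition density. So it has at most one invariant probability measure, and that measure has the form $\varphi\psi\,dx$. If $Z(0)$ has density $\varphi\psi$, then (3.14) shows that $Z(t)$ has density $e^{\theta t}\varphi S_t\psi$. This gives the characterization.

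Let $h$ be the solution in (F3) with $\gamma=\lambda$, and let $G'\subset G$ be compact. Then $1_{G'}\varphi\le Kh$, so
$$P_z(Z(t)\in G')\le Ke^{(\theta-\lambda)t}h(z)/\varphi(z).$$
For $\theta<\lambda$ this tends to zero, which excludes an invariant probability measure. ∎

### 3.5 Proof of Theorem 2.9

Radii are always taken so large that $\partial G\subset U_R$. Then $G^R=G\cap U_R$ is a bounded $\mathcal C^{2,\alpha}$ domain. We first record that
$$p_1(x,z)\le K_R\,\mathrm{dist}(z,\partial G),\qquad x\in G,\ z\in G^R.\tag{3.15}$$
To see this, let $g\ge0$ be smooth with compact support in $G$. For large $R'$, solve the Dirichlet problem for $\partial_tv=\mathcal L^*v$ in $G^{R'}$ with initial value $g$. At each time, the $L^1$ norm of $v$ is at most $\|g\|_1$. The local maximum principle and the Schauder estimates up to the lateral boundary [16] give
$$v(1,z)\le K_R\|g\|_1\,\mathrm{dist}(z,\partial G)\qquad\text{on }G^R,$$
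with $K_R$ independent of $R'$. Let $R'\to\infty$, and then let $g$ approach a point mass.

**Part 1.** The function $\phi(x)=P_x(\tau=\infty)$ satisfies $S_t\phi=\phi$. So $\lambda'=0$, and Theorem 2.5 gives $J=\hat J=0$. By Theorem 2.8(1), a QSD would have rate zero and a positive density. This would force $S_t1\equiv1$ for all $t$, which is false because the diffusion is elliptic near the smooth boundary.

For the rest of the proof, $\tau<\infty$ almost surely from every starting point.

**Part 2.** Through $\varphi=\varsigma e^{-\Gamma}$, the solutions of (2.6) correspond to the solutions of
$$\mathcal L^*\varphi=-\gamma\varphi,\quad\varphi>0\ \text{ in }G,\qquad\varphi\to0\ \text{ at }\partial G,\qquad\gamma>0.\tag{3.16}$$
A QSD has positive rate because $\tau<\infty$. Its density satisfies (3.16), by Theorem 2.8(1) and (3.15). Conversely, let $\varphi$ solve (3.16). We must show that it is integrable and satisfies (3.13) with $\theta=\gamma$.

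Integrability is clear if $G$ is bounded. Otherwise put
$$G'=\{x\in G:R\le\|x\|\le R+2\},\qquad g=\int_0^\infty S_t1_{G'}\,dt.$$
By (F3), $\int_G\varphi g\,dx\le\gamma^{-1}\int_{G'}\varphi\,dx<\infty$. The function $g$ is positive and lower semicontinuous, so it is at least some $\eta>0$ on the compact set $G\cap\partial U_{R+1}$. A path started in $G\setminus U_{R+1}$ hits this set before $\tau$, since $\tau<\infty$ and $X$ does not explode. By the strong Markov property, $g\ge\eta$ on $G\setminus U_{R+1}$. Hence $\varphi$ is integrable.

Next put
$$h=\frac{\varphi}{1+\gamma}-\int_0^\infty e^{-t}S_t^*\varphi\,dt.$$
By (F3), $0\le h\le\varphi$. The integral is the increasing limit of the solutions of $(1-\mathcal L^*)v=\varphi$ in $G_n$ with zero boundary values. By interior estimates it solves this equation in $G$, so $\mathcal L^*h=h$. Since $h$ vanishes at $\partial G$, it is $\mathcal C^{2,\alpha}$ up to $\partial G$ [13, Lemma 6.18]. Its outward conormal derivative there is nonpositive.

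Let $\chi\ge0$ be smooth, equal to one on $U_1$ and supported in $U_2$, and put $\chi_R=\chi(\cdot/R)$. The linear growth of $b$ and $\sigma$ gives $|\mathcal L\chi_R|\le K1_{\{\|x\|\ge R\}}$, uniformly in $R\ge1$. By Green's formula,
$$\int_Gh\chi_R\,dx=\int_G\chi_R\,\mathcal L^*h\,dx\le\int_Gh\,\mathcal L\chi_R\,dx\le K\int_{G\setminus U_R}\varphi\,dx\longrightarrow0.$$
Thus $h=0$. By (F3), $e^{\gamma t}S_t^*\varphi$ is nonincreasing in $t$, so it equals $\varphi$ for all $t$.

**Part 3.** For bounded $G$, the assertion follows from part 2 and the Krein–Rutman theorem. Let $G$ be unbounded. Every rate lies in $(0,\lambda]$, by Theorems 2.8(1) and 2.5(4).

Fix $\gamma\in(0,\lambda]$. Domain monotonicity gives $\lambda(G^R)>\lambda(G^{R+1})\ge\lambda$, so $\mathcal L^*+\gamma$ satisfies the maximum principle in $G^R$. Let $\varphi_R$ solve $(\mathcal L^*+\gamma)\varphi_R=0$ there, with value zero on $\partial G$ and a positive constant value on $G\cap\partial U_R$. Choose the constant so that $\varphi_R=1$ at a fixed point of $G$.

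By the elliptic Harnack inequality and interior estimates, a subsequence converges locally in $\mathcal C^2$, as $R\to\infty$, to a positive solution $\varphi$. For fixed $R_0$, the functions $\varphi_R$ with $R\ge R_0+1$ are uniformly bounded on $G\cap\partial U_{R_0}$. The maximum principle gives $\varphi_R\le K\varphi_{R_0}$ in $G^{R_0}$. So $\varphi$ solves (3.16), and part 2 gives a QSD with rate $\gamma$.

**Part 4.** Theorem 2.5 gives $0\le\bar\theta\le J\le\hat J\le\lambda$. If $\lambda>0$, there is a QSD with rate $\lambda$, and Theorem 2.8(1) gives $\lambda\le\bar\theta$. So all four numbers agree, and the control of Theorem 2.5(4) is optimal.

**Part 5.** Suppose $\log(\varsigma/\varphi)$ is bounded on $G\setminus U_R$. Then $\varphi\le K\varsigma$ on $G$, and $\varsigma$ is integrable. Since $\tilde c$ is bounded below, $\tilde S_11\le K$. Hence $S_1^*\varsigma\le K\varsigma\le K\varphi$ on $G\setminus U_R$. On $G^R$, (3.15) and Hopf's lemma give
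$$S_1^*\varsigma\le K\,\mathrm{dist}(\cdot,\partial G)\le K\varphi.$$
So $\varsigma$ is matched to $\varphi\,dx$.

To construct such a $\varsigma$, take a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes near $\mathbb R^d\setminus G$ and equals one on $G\setminus U_R$. Put $\varsigma=\chi\varphi+1-\chi$. The function $\tilde c$ is continuous on $\bar G$ and equals the rate of the QSD outside a ball, so $\varsigma\in\mathcal C^*$. By Theorem 2.8(2), every rate is therefore a value of $J^*$.

Conversely, $J^*\le\lambda$ by Theorem 2.5(4) and (F1). For unbounded $G$, a positive value of $J^*$ is thus a rate, by part 3. For bounded $G$, every $\varsigma\in\mathcal C^*$ is matched to the unique QSD, and $J^*=\lambda$. ∎
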